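\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}

\title{Inferring the Flux from One Space-time Solution:\\
Stability on the Whole Range\\ and a Dimension Threshold for Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A twin model is a conservation law whose flux is fitted to one solution of a simulator, so that its adjoint can replace the simulator's missing adjoint. This works if a small solution mismatch forces a small error in the flux Jacobian. Chen and Wang proved such an implication, without a rate, for one equation in one space dimension and for states at which the initial condition is steep. They left systems and higher dimensions open. For scalar laws in any dimension $d$, we bound the error on the whole range of the solution by the $L^p$ mismatch to the power $p/(2p+d-1)$, and we show that this power is optimal. For nondegenerate symmetrizable systems of $k$ conservation laws, we find that the threshold is $k=\max\{d,2\}$. Up to the threshold, an open dense set of initial conditions determines the Jacobian on the whole range, with a H\"older exponent that tends to one as the smoothness of the twin flux increases. The adjoint gradient obeys a bound with the same exponent. Above the threshold, there are open sets of initial conditions for which a wrong Jacobian reproduces the solution exactly.
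\end{abstract}

\noindent\textbf{Notations}
\begin{itemize}\itemsep0pt
\item $d$, $k$: the space dimension and the number of equations,
\item $z=(t,x)\in Q=[0,T]\times\Omega$: a point of the observation window, whose interior is $Q^\circ$,
\item $u$, $F$: the solution and the flux of the gray-box model,
\item $\tilde u$, $\tilde F$: the solution and the flux of the twin model,
\item $G=\tilde F-F$: the flux error,
\item $A_i=DF_i$: the flux Jacobian in the direction $x_i$,
\item $\nabla u$, $Du$: the spatial and the space-time Jacobian of $u$,
\item $q$, $c$, $\xi$: the source, the control and the objective,
\item $\cM$, $\tau$: the squared $L^2$ mismatch and the residual of the twin model,
\item $X\lesssim Y$: $X\le CY$, with $C$ as in the statement being proved.
\end{itemize}

\section{Motivation}

Many simulators output a full space-time solution but give no access to their flux and have no adjoint. Chen and Wang \cite{CW} call them gray-box simulators. They propose to fit the flux of a second code, the twin model, to the output, and to differentiate the second code. The flux enters the adjoint equation through $DF(u(t,x))$. The method therefore needs an accurate Jacobian at all the states that the solution visits.

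Theorem 1 of \cite{CW} supplies part of this. It concerns $u_t+F(u)_x=0$ with a compactly supported initial condition $u_0$, and the set $B_u$ of values that $u_0$ takes at points where $|u_0'|\ge\gamma>0$. For every $\epsilon>0$ it provides $\delta,T>0$ such that a uniform mismatch below $\delta$ on $[0,T]$ implies $|\tilde F'-F'|<\epsilon$ on $B_u$. No rate is stated, and $B_u$ omits states that the adjoint uses, such as the extrema of $u_0$. Systems and higher dimensions are studied numerically in \cite{CW} and are posed there as a theoretical problem.

To see the difficulty, suppose that the match is exact. The only information on the flux error is then
\begin{equation}\label{eq:kernel}
\nabla\cdot G(u)=\sum_{i=1}^d DG_i(u)\,\partial_iu=0 .
\end{equation}
If $k=d=1$, one divides by $u_x$. In general, each row of \eqref{eq:kernel} is one equation for $kd$ unknown derivatives. However, these unknowns are constant along the level sets of $u$ in space-time, and regular level sets contain curves when $k\le d$. Differentiation along such a curve produces new equations and no new unknowns. We prove that these equations are generically independent, even though the motion in time is dictated by the PDE, and we control the points where they degenerate.

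\section{Problem Formulation}\label{sec:form}

The gray-box model is
\begin{equation}\label{eq:pde}
\partial_tu+\sum_{i=1}^d\partial_iF_i(u)=q(z,u),\qquad u(0,\cdot)=u_0 ,
\end{equation}
where the source $q$ is known. Theorem \ref{thm:scalar} concerns the scalar case with $\Omega=\R^d$ and $q=0$. All other theorems use the following setting.

The domain is $\Omega=\Td=\R^d/\mathbb Z^d$. The states lie in a convex open set $\cO\subset\R^k$, and $F$ and $q$ are $C^\infty$. The system is symmetrizable: there is a smooth, symmetric, positive definite matrix $S(v)$ such that every $S(v)A_i(v)$ is symmetric. We write $\cU_T$ for the set of $u_0\in C^\infty(\Td;\cO)$ that have a smooth solution $u:Q\to\cO$, and we give it the $C^\infty$ topology. Some statements use the nondegeneracy condition
\begin{equation}\tag{H}\label{eq:H}
\text{at no }v\in\cO\text{ are all of }A_1(v),\dots,A_d(v)\text{ multiples of the identity.}
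\end{equation}
It says that at each state there are two distinct wave speeds in some direction.

Fix an integer $m\ge1$, a number $L$, and a compact convex set $K\subset\cO$ containing $u(Q)$. An \emph{admissible twin} consists of a measurable function $\tilde u:Q\to K$ and a flux $\tilde F\in C^{m+1}(\cO)$ whose derivatives of orders $1,\dots,m+1$ are bounded by $L$ on $K$. Its residual is the distribution
\[
\tau=\partial_t\tilde u+\nabla\cdot\tilde F(\tilde u)-q(z,\tilde u),
\]
and its \emph{misfit} is
\begin{equation}\label{eq:misfit}
\delta=\|\tilde u-u\|_{L^1(Q)}+\sup\big\{|\langle\tau,\varphi\rangle|:\ \varphi\in C_c^\infty(Q^\circ),\ \|\varphi\|_{C^1}\le1\big\}.
\end{equation}
The misfit is bounded uniformly over admissible twins. If $\tilde u$ is a weak solution of the twin equation, then $\tau=0$ and $\delta\le(T\cM)^{1/2}$, where $\cM=\|\tilde u-u\|_{L^2(Q)}^2$ is the continuous form of the training objective of \cite{CW}. Our goal is to bound $DG$ on $u(Q)$ in terms of $\delta$.

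\section{Literature Review}

\subsection{Flux Identification}

Least-squares identification of a scalar flux in one dimension was analyzed by James and Sep\'ulveda \cite{JS} and by Castro and Zuazua \cite{CZ}. Reconstruction theorems mostly rely on designed experiments. Kang and Tanuma \cite{KT} recover a convex flux from the shock produced by a suitable initial condition. Holden, Priuli and Risebro \cite{HPR} use a family of Riemann problems. Duan, Jiang, Liu and Peng \cite{DJLP} extend that approach to one-dimensional $2\times2$ systems with a flux of the form $(f_1(u^2),f_2(u^1))$. In higher dimensions, Duan, Liu, Meng and Wang \cite{DLMW} obtain approximate recovery for a scalar balance law from boundary data on thin domains. The survey \cite{Buk} covers other state-dependent inverse problems.

\subsection{Identifiability from One Solution}

He, Zhao and Zhong \cite{HZZ} study how much one trajectory reveals about a PDE. Scholl, Bacho, Boche and Kutyniok \cite{SBBK} give conditions on a solution under which it determines the equation within several function classes. Boull\'e, Halikias, Otto and Townsend \cite{BHOT} prove a zero-one law for finite dictionaries of analytic terms: either no input identifies the coefficients, or almost every input does. In our problem the unknown consists of $kd$ arbitrary functions of $k$ variables, and we determine when identification succeeds and how stable it is. We know of no earlier result of this kind for multidimensional systems of conservation laws.

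\subsection{Borrowed Tools}

Several ideas in the proofs are established ones. The translation of level sets of scalar solutions underlies Brenier's transport-collapse method \cite{Bre}. Moving derivatives from the data to test functions is the basis of weak-form identification \cite{MB}. Wronskian tests are standard in structural identifiability; see \cite{Byr} for PDE models. Deducing H\"older stability from the finite vanishing order of a weight goes back at least to Alessandrini \cite{Ale}. Genericity proofs by a finite-dimensional perturbation and Fubini's theorem are in the spirit of \cite{HSY}.

Besides Kruzhkov's uniqueness theorem for bounded entropy solutions \cite{Kru}, we use two published results.
\begin{itemize}
\item[(F1)] \cite{Kat,Maj}. For a symmetrizable system on a torus, smooth solutions are unique, and every smooth initial condition lies in $\cU_T$ for small $T$. Each $\cU_T$ is open, and $u_0\mapsto u$ is continuous from $\cU_T$ to $C^\infty(Q)$. A linear symmetrizable system with smooth coefficients has a unique smooth solution on $Q$ for smooth data prescribed at any time in $[0,T]$.
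\item[(F2)] \cite{BG}. If $P$ is a polynomial of degree at most $\nu$ on a ball $B\subset\R^M$, and $E\subset B$ has positive measure, then $\sup_B|P|\le(4M|B|/|E|)^\nu\sup_E|P|$.
\end{itemize}
Applying (F2) to the sublevel sets of $|P|$ gives
\begin{equation}\label{eq:remez}
\int_B|P|^{-\sigma}\le C(B,\nu,\sigma)\,\big(\sup_B|P|\big)^{-\sigma},\qquad0<\sigma<1/\nu .
\end{equation}

Section \ref{sec:main} states the results, Section \ref{sec:ex} applies them to two models, and the Appendix contains the proofs.

\section{Infer the Flux from One Solution}\label{sec:main}

\subsection{Scalar Laws}

For one equation, every nontrivial compactly supported Lipschitz initial condition identifies $F'$ on its whole range.

\begin{theorem}\label{thm:scalar}
Let $d\ge1$ and $T>0$. Let $u_0:\R^d\to\R$ be compactly supported, $L_u$-Lipschitz and not identically zero. Let $F,\tilde F\in C^1(\R;\R^d)$ have derivatives that are bounded by $L_F$ and $L_F$-Lipschitz. Let $u,\tilde u$ be the corresponding entropy solutions with $q=0$ and initial condition $u_0$.
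\begin{itemize}
\item[(a)] For $1\le p\le\infty$ there is $C=C(u_0,L_F,T,p)$ such that
\[
\max_{v\in u_0(\R^d)}|\tilde F'(v)-F'(v)|\le C\,\|\tilde u-u\|_{L^p(Q)}^{\theta},\qquad\frac1\theta=2+\frac{d-1}p .
\]
\item[(b)] In each dimension there is a $u_0$ for which (a) fails with every larger exponent, for all $p$, $T$ and $L_F>0$.
\item[(c)] Suppose that $u_0\in C^1$ and $\gamma>0$. Let $B_u$ be the set of $v$ such that for every unit vector $e$ there is an $x$ with $u_0(x)=v$ and $|e\cdot\nabla u_0(x)|\ge\gamma$. Then $|\tilde F'-F'|\le C\|\tilde u-u\|_{L^\infty(Q)}$ on $B_u$, with $C=C(u_0,L_F,T,\gamma)$.
\end{itemize}
\end{theorem}

Appendix \ref{app:1} contains the proof. The case $d=1$, $p=\infty$ of (a) implies Theorem 1 of \cite{CW}.\footnote{The proof in \cite{CW} uses $L_F$ as a bound for the second derivative of the flux, and we read the hypothesis there accordingly.} It allows any $T$, gives $\delta=(\epsilon/C)^2$, and replaces $B_u$ by all the values of the solution. For $d=1$ the set in (c) is the set $B_u$ of \cite{CW}, and on it the dependence is Lipschitz.

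\subsection{Systems up to the Threshold}

We return to the setting of Section \ref{sec:form}. Some initial conditions must now be excluded. For instance, a solution that does not depend on $x_2$ says nothing about $F_2$.

\begin{theorem}\label{thm:sys}
Suppose that one of the following holds:
\begin{itemize}\itemsep0pt
\item[(i)] $k<d$, or $k=d=1$;
\item[(ii)] $k=d\ge2$, and \eqref{eq:H} holds;
\item[(iii)] $k=2$, $d=1$, $q=0$, and \eqref{eq:H} holds.
\end{itemize}
Then for every $T>0$ there is an open dense subset of $\cU_T$ with the following property. For each $u_0$ in it and all $m,L,K$, there is a constant $C$ such that every admissible twin satisfies
\begin{equation}\label{eq:main}
\max_{v\in u(Q)}|D\tilde F(v)-DF(v)|\le C\,\delta^{\,m/(m+N)} .
\end{equation}
The integer $N$ depends only on $k$ and $d$.
\end{theorem}

The proof, in Appendix \ref{app:2}, gives an explicit $N$. We make three observations.

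First, the estimate covers the whole range, including its boundary and the critical values of $u$. For twin fluxes bounded in $C^\infty$ it holds with every exponent below one. For finite $m$, a loss of order $1/m$ in the exponent is unavoidable. Indeed, take $\tilde u=u$ and $G(v)=r^{m+1}\chi((v-v_0)/r)$, where $v_0\in u(Q)$, $\chi\in C_c^\infty$ and $D\chi(0)\ne0$. These twins are admissible for a fixed large $L$. They have $\delta\lesssim r^{m+1}$, while $|DG(v_0)|$ is of order $r^m$.

Second, the twin need not be hyperbolic or satisfy an entropy condition. The function $\tilde u$ may contain shocks, or it may be a piecewise constant numerical solution, whose discretization error is then counted in $\tau$.

Third, the choice $\tilde u=u$ makes $\tau$ the residual used in the pre-training step of \cite{CW}. Thus the $L^2$ norm of that residual also controls the Jacobian.

\subsection{Systems above the Threshold}

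Call $u_0\in\cU_T$ \emph{ambiguous} if there is a flux $G\in C_c^\infty(\cO)$ such that $\nabla\cdot G(u)=0$ on $Q$ and $DG\not\equiv0$ on $u(Q)$. For every $\epsilon\ne0$, the flux $F+\epsilon G$ then has $u$ as an exact solution and has a wrong Jacobian along it.

\begin{theorem}\label{thm:neg}
Assume \eqref{eq:H}.
\begin{itemize}
\item[(a)] Let $k\ge d+2$. For every $T>0$, the ambiguous initial conditions contain an open dense subset of $\cU_T$. If $S=D^2\eta$ for an entropy $\eta$, then $G$ can be chosen so that $D^2\eta$ also symmetrizes $F+\epsilon G$.
\item[(b)] Let $k=d+1\ge3$. Each $u_0$ in a dense subset of $C^\infty(\Td;\cO)$ has a neighborhood $\mathcal V$ and a time $T_0>0$ such that all elements of $\mathcal V$ are ambiguous for all $T\le T_0$.
\end{itemize}
\end{theorem}

Appendix \ref{app:3} contains the proof. Theorems \ref{thm:sys} and \ref{thm:neg} cover all pairs $(k,d)$. For a symmetrizable system with $q=0$ that satisfies \eqref{eq:H}, they give the following criterion.
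\begin{quote}
\emph{An open dense set of initial conditions determines $DF$ on the range of the solution, for every observation time, if and only if $k\le\max\{d,2\}$.}
\end{quote}

\subsection{The Adjoint Gradient}

Let the source depend smoothly on a finite-dimensional control $c$, and let $\xi(c)=\int_Q\Phi(z,u,c)\,dz$ with $\Phi$ smooth. Everything below is evaluated at the control used for training. A tilde on $q$, $\Phi$ or their derivatives means evaluation at $\tilde u$. The twin adjoint and the estimated gradient are defined by
\begin{equation}\label{eq:adj}
-\partial_t\tilde\lambda-\sum_iD\tilde F_i(\tilde u)^{\top}\partial_i\tilde\lambda-\tilde q_u^{\top}\tilde\lambda=\tilde\Phi_u,\qquad\tilde\lambda(T)=0,\qquad
\tilde\xi'=\int_Q\big(\tilde\Phi_c+\tilde q_c^{\top}\tilde\lambda\big).
\end{equation}

\begin{theorem}\label{thm:grad}
(a) Let $u_0$ be as in Theorem \ref{thm:sys}. For every admissible twin and every Lipschitz solution $\tilde\lambda$ of \eqref{eq:adj},
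\[
\Big|\tilde\xi'-\frac{d\xi}{dc}\Big|\le C\big(1+\|\tilde\lambda\|_{W^{1,\infty}}\big)\,\delta^{\,m/(m+N)},
\]
where $C$ does not depend on the twin.

(b) Let $u_0$ and $G$ be as in Theorem \ref{thm:neg}(a), with $S=D^2\eta$, and let $\epsilon\neq0$. There are a control and an objective for which the twin with flux $F+\epsilon G$ has zero misfit and a wrong gradient.
\end{theorem}

Appendix \ref{app:4} contains the proof. The factor $\|\tilde\lambda\|_{W^{1,\infty}}$ can be computed from the twin alone.

\section{Examples}\label{sec:ex}

\subsection{Buckley-Leverett Equation}

The flux $F(u)=u^2/(1+2(1-u)^2)$ used in \cite{CW} has bounded first and second derivatives. For a compactly supported initial saturation and $q=0$, Theorem \ref{thm:scalar} bounds $|\tilde F'-F'|$ by $C\cM^{1/4}$ at every saturation that occurs. The window may contain shocks. For generic periodic data and a window that ends before the first shock, Theorem \ref{thm:sys} applies with $N=5$. When $\tau=0$ it gives the bound $C\cM^{m/(2m+10)}$.

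\subsection{Gas Dynamics}

The isentropic Euler equations away from vacuum have $k=d+1$. They fall under Theorem \ref{thm:sys} for $d=1$, and under Theorem \ref{thm:neg}(b) for $d\ge2$. The full Euler equations have $k=d+2$. An unrestricted flux is then generically not identifiable, even when the entropy is known.

Identifiability returns if only the state equation $p(\rho,U)$ is unknown, as in the viscous experiment of \cite{CW}. Here $\rho$ is the density and $U$ the internal energy per volume. Let $d\ge2$ and $g=\tilde p-p$. The momentum rows of $\nabla\cdot G(u)$ are $\partial_i[g(\rho,U)]$. Put $\Delta=\partial_1\rho\,\partial_2U-\partial_2\rho\,\partial_1U$, which is a nonzero quadratic polynomial in $\nabla u$ at each state. By Cramer's rule, $\Delta\,Dg(\rho,U)$ is a combination of two of these rows with smooth coefficients. Estimate \eqref{eq:weak} and Lemmas \ref{lem:gen} and \ref{lem:div} below then give $|Dg|\le C\delta^{m/(m+3d+4)}$ at all the states visited, for an open dense set of initial conditions.

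\section{Conclusions}

For scalar laws, one solution determines the flux derivative on its whole range, and the optimal exponent is known in every dimension and every $L^p$ norm. For nondegenerate systems, generic identification holds up to $k=\max\{d,2\}$, and it yields an error bound for the adjoint gradient. Above this threshold a perfect match does not validate a twin model, unless the form of its flux is restricted.

Several questions remain. We have not optimized $N$. For $k=d+1\ge3$ we prove ambiguity only on short windows, and a long window that revisits each state many times may behave differently. For systems, we have assumed that the gray-box solution is smooth on the window. Viscous fluxes, which the formulation of \cite{CW} allows, are not treated.

\section{Appendix}

\subsection{Theorem \ref{thm:scalar}}\label{app:1}

\paragraph{Level sets.}
Let $T_0=\min\{T,1/(2L_uL_F)\}$. For $t\le T_0$, the function $s\mapsto s-u_0(y-tF'(s))$ increases with slope at least $1/2$. Its unique zero is a Lipschitz function of $(t,y)$ that is constant along characteristics. It is therefore a Lipschitz solution, and hence the entropy solution. Writing $E_v=\{u_0>v\}$, we obtain
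\begin{equation}\label{eq:level}
u(t,y)=u_0\big(y-tF'(u(t,y))\big),\qquad\{u(t,\cdot)>v\}=E_v+tF'(v).
\end{equation}
The second identity follows by testing the sign of the increasing function at $s=v$. The same identities hold for $\tilde u$ and $\tilde F$.

\paragraph{Part (a).}
Let $a\le2L_F$ be the maximum of $|G'|$ on the interval $u_0(\R^d)$. We may assume $a>0$. Let the maximum be attained at $v_0$, and put $e=G'(v_0)/a$. Since $G'$ is $2L_F$-Lipschitz, $e\cdot G'\ge a/2$ on a subinterval of $u_0(\R^d)$ of length at least $\min\{a/(4L_F),\|u_0\|_\infty\}\gtrsim a$. At least half of this subinterval lies on one side of $0$. By the symmetry $u\mapsto-u$, $F(v)\mapsto-F(-v)$, we may take the positive side. Thus there are $v_1$ and $b$, with $b$ a fixed positive multiple of $a$, such that
\[
[v_1,v_1+3b]\subset[0,\max u_0],\qquad e\cdot G'\ge a/2\ \text{ on }[v_1,v_1+3b].
\]
Let $I=[v_1,v_1+2b]$, and let $R$ be the diameter of the support of $u_0$. For $v\in I$, the set $E_v$ lies in this support and contains an open ball of radius $b/L_u$ around a maximum point of $u_0$.

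Fix $t\in[T_0/2,T_0]$ and put $\varepsilon=\|\tilde u(t)-u(t)\|_{L^p(\R^d)}$. It suffices to prove, uniformly in $t$, that
\begin{equation}\label{eq:goal}
\varepsilon\gtrsim a^{2+(d-1)/p}.
\end{equation}

\emph{The case $p=\infty$.} If $\varepsilon\ge b$, then \eqref{eq:goal} holds because $a$ is bounded. So let $\varepsilon<b$. For $v\in I$ define $H(v)=\sup_{x\in E_v}e\cdot x+t\,e\cdot F'(v)$. Its oscillation on $I$ is at most $R+2L_FT_0$. The inclusion $\{\tilde u(t)>v+\varepsilon\}\subset\{u(t)>v\}$ and \eqref{eq:level} give
\[
H(v)\ge H(v+\varepsilon)+t\,e\cdot G'(v+\varepsilon)\ge H(v+\varepsilon)+ta/2\qquad\text{if }v,v+\varepsilon\in I.
\]
In particular $\varepsilon>0$. Starting from $v_1$, we can apply this inequality $\lfloor2b/\varepsilon\rfloor\ge b/\varepsilon$ times. Hence $R+2L_FT_0\ge tab/(2\varepsilon)$, which is \eqref{eq:goal}.

\emph{The case $p<\infty$.} For $v\in I$ put $E=E_v$ and $h=tG'(v)$, so that $a\lesssim|h|\lesssim1$. We bound $|E\triangle(E+h)|$ from below in two ways.

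First, $E$ and $E+jh$ are disjoint for $j=\lfloor R/|h|\rfloor+1$. The triangle inequality gives $2|E|\le j|E\triangle(E+h)|$, and so $|E\triangle(E+h)|\gtrsim a|E|$.

Second, let $B\subset E$ be an open ball of radius $\min\{b/L_u,|h|/2\}$. Send $x\in B$ to the first of the points $x+h,x+2h,\dots$ that lies outside $E$. This map is a piecewise translation into $(E+h)\setminus E$. It is injective, because the balls $B+jh$ are disjoint. Hence $|E\triangle(E+h)|\ge|B|\gtrsim a^d$.

With $\mu(v)=|E_v|+a^{d-1}$, these two bounds and \eqref{eq:level} yield
\[
\big|\{u(t)>v\}\triangle\{\tilde u(t)>v\}\big|\gtrsim a\,\mu(v),\qquad v\in I.
\]
Set $Y(v)=\int_v^{v_1+2b}\mu$. By the layer-cake formula and H\"older's inequality on the set $\{u(t)>v\}\cup\{\tilde u(t)>v\}$,
\begin{equation}\label{eq:ode}
aY(v)\lesssim\int_{\R^d}\big|(u(t)-v)_+-(\tilde u(t)-v)_+\big|\le\varepsilon\,(2|E_v|)^{1-1/p}\lesssim\varepsilon\,\mu(v)^{1-1/p}.
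\end{equation}
Also $Y(v_1+b)\ge ba^{d-1}\gtrsim a^d$. For $p=1$ this proves \eqref{eq:goal}. For $p>1$ let $p'=p/(p-1)$. Since $Y'=-\mu$ almost everywhere, \eqref{eq:ode} says that $(Y^{1-p'})'\gtrsim(a/\varepsilon)^{p'}$. Integration over $[v_1,v_1+b]$ gives
\[
a\,(a/\varepsilon)^{p'}\lesssim Y(v_1+b)^{1-p'}\lesssim a^{d(1-p')}.
\]
Therefore $\varepsilon\gtrsim a^{1+1/p'+d/p}$, which is \eqref{eq:goal}.

\paragraph{Part (b).}
Let $\phi(s)=\exp(1-s^{-2})$ and $\phi(0)=0$. For each $\beta\in(0,1)$ we have $|\phi'|\le C_\beta\phi^{1-\beta}$. Write $x=(x_1,x')$, where $x'$ is absent if $d=1$. For $0<a<1$ take
\[
u_0=(1-\phi(x_1)-|x'|)_+,\qquad F=0,\qquad\tilde F'(v)=\kappa\min\{(v-1+a)_+,a\}\,e_1,
\]
where $\kappa=\min\{L_F,1/(2L_uT)\}$. Then $u=u_0$, the identities \eqref{eq:level} hold on all of $[0,T]$, and $|G'(1)|=\kappa a$.

The set $E=E_{1-a}$ has measure $O(a^{d-1})$, and $\tilde u=u$ outside $E$. If $y\in E$, then $\tilde u(t,y)>1-a$, so the point $y-t\tilde F'(\tilde u(t,y))$ also lies in $E$. The segment between the two points is parallel to $e_1$, lies in $E$, and has length at most $\kappa Ta$. On it $|\partial_1u_0|\le C_\beta a^{1-\beta}$. Hence $\|\tilde u-u\|_{L^p(Q)}\le C_\beta'\,a^{2-\beta+(d-1)/p}$. Given an exponent larger than $\theta$, choose $\beta$ small and let $a\to0$.

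\paragraph{Part (c).}
Choose $r>0$ such that $\nabla u_0$ varies by at most $\gamma/2$ over distances up to $r$, and let $t=\min\{T_0,r/(2L_F)\}$. Let $v\in B_u$ with $G'(v)\ne0$, and take the point $x$ associated with $e=G'(v)/|G'(v)|$. Put $y=x+tF'(v)$ and $\tilde v=\tilde u(t,y)$. Then $u(t,y)=v$ and $u_0(y-t\tilde F'(\tilde v))=\tilde v$. Therefore
\[
\tfrac12\gamma t|G'(v)|\le|u_0(x-tG'(v))-v|=|u_0(y-t\tilde F'(v))-v|\le(1+tL_uL_F)\,|\tilde v-v| .
\]
This completes the proof.\qed

\subsection{Theorem \ref{thm:sys}}\label{app:2}

A function $\Delta\in C^\infty(Q)$ is said to have \emph{order at most $N_0$} if $\sum_{|\beta|\le N_0}|\partial_z^\beta\Delta|>0$ everywhere on $Q$. We write $j^\ell u=(u,(\partial_x^\alpha u)_{1\le|\alpha|\le\ell})$ for the spatial jet, and $(v,y)=(v,(y_\alpha))$ for the corresponding independent variables. The first lemma produces functions of finite order, and the second divides by them.

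\begin{lemma}\label{lem:gen}
Let $P(z,v,y)$ be a polynomial in $y$ of degree at most $\nu$, where $\nu\ge1$, with coefficients smooth on $Q\times\cO$. Suppose that $P(z,v,\cdot)\not\equiv0$ for every $(z,v)$. Then, for $u_0$ in an open dense subset of $\cU_T$, the function $\Delta(z)=P(z,j^\ell u(z))$ has order at most $N_0=(d+1)\nu$.
\end{lemma}

\begin{proof}
Openness follows from (F1) and the compactness of $Q$. For density, fix $u_0\in\cU_T$ and consider the linearized equation
\begin{equation}\label{eq:lin}
\mathcal Lw:=\partial_tw+\sum_i\partial_i(A_i(u)w)-q_u(z,u)w=0 .
\end{equation}
By (F1) its data can be prescribed at any time. So every spatial jet at every point of $Q$ is attained by a solution. By compactness, there are finitely many solutions $w_1,\dots,w_M$ whose jets $j^\ell w_j(z)$ span the jet space at each $z\in Q$.

For small $a\in\R^M$, let $u^a$ solve \eqref{eq:pde} with initial condition $u_0+\sum_ja_jw_j(0)$. It is jointly smooth in $(a,z)$. To see this, add $M$ periodic space variables $s_j$ with zero flux. By the openness in (F1), the initial condition $u_0+\epsilon\sum_j\sin(2\pi s_j)w_j(0)$ has a smooth solution on $[0,T]\times\mathbb T^{d+M}$ for small $\epsilon$, and its slices are the functions $u^a$. Differentiating the equation gives $\partial_{a_j}u^a|_{a=0}=w_j$. Thus $a\mapsto j^\ell u^a(z)$ is a submersion at $a=0$ for every $z$.

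Given $z_0$, append linear functions of $a$ to this map so that its derivative at $a=0$, $z=z_0$ is invertible. For all $z$ near $z_0$, the extended map is injective on a fixed small ball, with Jacobian determinant bounded away from zero. Change variables, and cover $Q$ by finitely many such neighborhoods. We obtain $\rho>0$, a compact set $K_0\subset\cO$ and a ball $B$ such that
\[
\int_{|a|<\rho}\Psi(j^\ell u^a(z))\,da\le C\int_{K_0\times B}\Psi(v,y)\,dv\,dy
\]
for all $z\in Q$ and all Borel functions $\Psi\ge0$.

Take $\Psi=|P(z,\cdot,\cdot)|^{-\sigma}$ with $\sigma=(d+1)/(N_0+1)<1/\nu$. By continuity, $\sup_B|P(z,v,\cdot)|$ has a positive lower bound on $Q\times K_0$. So \eqref{eq:remez} bounds the right side uniformly in $z$. By Fubini's theorem, the function $\Delta^a(z)=P(z,j^\ell u^a(z))$ satisfies
\[
\int_Q|\Delta^a|^{-\sigma}\,dz<\infty\qquad\text{for almost every }|a|<\rho .
\]
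If all derivatives of $\Delta^a$ up to order $N_0$ vanished at some $z_0\in Q$, then $|\Delta^a|^{-\sigma}\gtrsim|z-z_0|^{-d-1}$ near $z_0$. This is not integrable, even on a half ball. Hence $\Delta^a$ has order at most $N_0$ for arbitrarily small $a$.
\end{proof}

\begin{lemma}\label{lem:div}
Let $\Delta$ have order at most $N_0$. Let $m\ge1$ and $s\ge0$ be integers, and suppose that $\|h\|_{C^m(Q)}\le L_1$ and
\[
\Big|\int_Q\Delta\,h\,\varphi\Big|\le\varepsilon\|\varphi\|_{C^s}\qquad\text{for all }\varphi\in C_c^\infty(Q^\circ).
\]
Then $\|h\|_{L^\infty(Q)}\le C\varepsilon^{m/(m+N_0+s+d+1)}$, where $C$ does not depend on $h$ or $\varepsilon$.
\end{lemma}

\begin{proof}
Fix $z_0=(t_0,x_0)\in Q$. Let $B=(0,1)^{d+1}$ if $t_0\le T/2$, and $B=(-1,0)\times(0,1)^d$ otherwise. Then $z_0+rB\subset Q^\circ$ for $r<\min\{T/2,1/2\}$. Fix a nonzero $\chi\in C_c^\infty(B)$ with $\chi\ge0$. We measure polynomials by their largest coefficient in absolute value.

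Write the Taylor polynomial of degree $N_0$ of $\zeta\mapsto\Delta(z_0+r\zeta)$ as $\kappa\pi(\zeta)$, with $\kappa>0$ and $\|\pi\|=1$. By compactness, $\kappa\gtrsim r^{N_0}$ uniformly in $z_0$. Let $\omega$ be the Taylor polynomial of degree $m-1$ of $\zeta\mapsto h(z_0+r\zeta)$. On $B$ we have
\[
\Delta(z_0+r\zeta)=\kappa\big(\pi(\zeta)+O(r)\big),\qquad h(z_0+r\zeta)=\omega(\zeta)+O(r^m).
\]
A product of nonzero polynomials is nonzero. By compactness of the unit spheres, $\int\chi\pi^2\omega^2\ge c_0\|\omega\|^2$ with a fixed $c_0>0$. Now use the test function $\varphi(z_0+r\zeta)=r^{-d-1}(\chi\pi\omega)(\zeta)$ and divide by $\kappa$. This gives
\[
(c_0-Cr)\|\omega\|^2-Cr^m\|\omega\|\le C\varepsilon\,r^{-N_0-s-d-1}\|\omega\| .
\]
For $r$ below a fixed $r_0$ it follows that $|h(z_0)|\le\|\omega\|\lesssim r^m+\varepsilon r^{-N_0-s-d-1}$. Choose $r=\varepsilon^{1/(m+N_0+s+d+1)}$ if this is below $r_0$, letting $r\to0$ if $\varepsilon=0$. Otherwise use $|h|\le L_1$.
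\end{proof}

We now prove the theorem. Steps 2 to 4 treat cases (i) and (ii).

\paragraph{Step 1: the misfit controls $\nabla\cdot G(u)$.}
Subtracting the two equations gives
\[
\nabla\cdot G(u)=\tau+\partial_t(u-\tilde u)+\nabla\cdot\big(\tilde F(u)-\tilde F(\tilde u)\big)-\big(q(z,u)-q(z,\tilde u)\big).
\]
Both $\tilde F$ and $q(z,\cdot)$ are uniformly Lipschitz on $K$. Hence
\begin{equation}\label{eq:weak}
\Big|\int_Q\varphi\,\nabla\cdot G(u)\Big|\lesssim\delta\,\|\varphi\|_{C^1},\qquad\varphi\in C_c^\infty(Q^\circ).
\end{equation}
Admissibility also gives $\|DG(u)\|_{C^m(Q)}\lesssim1$.

\paragraph{Step 2: a Wronskian along the level sets.}
Let $x_*$ denote $x_{k+1}$ if $k<d$, and $t$ if $k=d$. Define a smooth vector field on $Q$ by
\[
V\varphi=\det\frac{\partial(\varphi,u^1,\dots,u^k)}{\partial(x_*,x_1,\dots,x_k)} .
\]
Then $Vu=0$. Put $n=kd$ and identify $k\times d$ matrices with vectors in $\R^n$. Let $W$ be the $n\times n$ matrix with rows $\nabla u,V\nabla u,\dots,V^{n-1}\nabla u$, and let $\Delta=\det W$.

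Each component of $\nabla\cdot G(u)$ has the form $f=h\cdot\nabla u$, where the vector $h$ consists of the $n$ corresponding entries of $DG(u)$. Suppose for a moment that $G$ is smooth. Then $Vh=0$, because $h$ is a function of $u$. So $V^jf=h\cdot V^j\nabla u$, and Cramer's rule gives $\Delta\,h=\sum_{j=0}^{n-1}\Gamma_jV^jf$. Here the $\Gamma_j$ are the columns of the adjugate of $W$, and they depend only on $u$. With $V^*$ the formal adjoint of $V$,
\[
\int_Q\Delta\,h\,\varphi=\sum_{j=0}^{n-1}\int_Qf\,(V^*)^j(\Gamma_j\varphi),\qquad\varphi\in C_c^\infty(Q^\circ).
\]
Only first derivatives of $G$ occur in this identity, so it extends to all $G\in C^1$ by mollification. By \eqref{eq:weak},
\begin{equation}\label{eq:wr}
\Big|\int_Q\Delta\,h\,\varphi\Big|\lesssim\delta\,\|\varphi\|_{C^n}.
\end{equation}

\paragraph{Step 3: the Wronskian is a polynomial in the spatial jet.}
Eliminate all time derivatives of $u$ by means of $\partial_tu=q-\sum_iA_i(u)\partial_iu$. Then $V^j\nabla u$ becomes a polynomial in the spatial derivatives of orders $1,\dots,j+1$, with coefficients smooth in $(z,u)$. Give $\partial_x^\alpha u$ the weight $|\alpha|$. The coefficients of $V$ have weight at most $k$, and each differentiation raises the weight by at most one. So $V^j\nabla u$ has weight, and hence degree, at most $1+j(k+1)$. Therefore $\Delta=P(z,j^nu)$, where $P$ does not depend on the solution and has degree at most
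\[
\nu=n+\tfrac12(k+1)n(n-1).
\]

\paragraph{Step 4: the polynomial is nonzero at every $(z,v)$.}
If $k=d=1$, then $\Delta=u_x$ and the claim is clear. Otherwise fix $(z,v)$. Choose the first derivatives $Y=(y_1,\dots,y_d)$ so that $J=\det(y_1,\dots,y_k)\ne0$. At such a jet
\[
V=J\Big(\partial_{x_*}+\sum_{i\le k}b_i\partial_i\Big),
\]
where $b\in\R^k$ is determined by $Vu=0$. For $\zeta\in\R^d$ put $A(\zeta)=\sum_i\zeta_iA_i(v)$ and
\[
\Sigma(\zeta)=\begin{cases}J\,\big(\zeta_{k+1}+\sum_{i\le k}b_i\zeta_i\big)I,&k<d,\\[2pt]J\,\big((b\cdot\zeta)I-A(\zeta)\big),&k=d.\end{cases}
\]

We first show that $Y$ can be chosen with $\det\Sigma\not\equiv0$. This is automatic for $k<d$. For $k=d$ we have
\[
b=b(Y)=Y^{-1}\Big(\sum_iA_iy_i-q\Big).
\]
Call $b$ exceptional if $\det((b\cdot\zeta)I-A(\zeta))=0$ for all $\zeta$. In that case $X-b\cdot\zeta$ divides the polynomial $\det(XI-A(\zeta))$, so at most $k$ vectors are exceptional. Suppose that $b(Y)$ were exceptional throughout the connected open set $\{\det Y>0\}$. Being continuous, it would equal a constant $b$. Then $\sum_i(A_i-b_iI)y_i=q$ on an open set of $Y$, which forces $A_i=b_iI$ for all $i$. This contradicts \eqref{eq:H}.

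Fix such a $Y$, and a basis $\zeta^1,\dots,\zeta^d$ of $\R^d$ with every $\Sigma(\zeta^l)$ invertible. Let $j\ge1$. In the expansion of $V^j\nabla u$, a term in which some derivative falls on a coefficient of $V$ involves only derivatives of $u$ of order at most $j$. In the remaining terms, each $\partial_t$ may be replaced by $-\sum_iA_i\partial_i$ with frozen coefficients, again up to terms of order at most $j$. Consequently, for $r\in\R^k$, the change
\[
y_\alpha\mapsto y_\alpha+\zeta^\alpha r\qquad(|\alpha|=j+1)
\]
adds exactly $\Sigma(\zeta)^jr\,\zeta^{\top}$ to $V^j\nabla u$. It leaves $V^i\nabla u$ unchanged for $i<j$. The sums $\sum_l\Sigma(\zeta^l)^jr_l(\zeta^l)^{\top}$ exhaust all $k\times d$ matrices. We can therefore choose the derivatives of orders $2,3,\dots,n$ in turn so that $V\nabla u,\dots,V^{n-1}\nabla u$ complete $Y\ne0$ to a basis of $\R^n$. At this jet $P\ne0$.

Lemma \ref{lem:gen} now gives an open dense set of initial conditions for which $\Delta$ has order at most $(d+1)\nu$. This set does not depend on $m$, $L$ or $K$. Lemma \ref{lem:div} and \eqref{eq:wr} yield \eqref{eq:main} with
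\[
N=(d+1)(\nu+1)+kd .
\]

\paragraph{Step 5: case (iii).}
By symmetrizability and \eqref{eq:H}, the matrix $A=DF$ has distinct real eigenvalues. Since $\cO$ is convex, there is a smooth nonvanishing field $r$ on $\cO$ with $Ar=\lambda_1r$.

We claim that for each $t$ there is a point $x(t)$ at which $u_x$ is a multiple of $r(u)$, possibly zero. Otherwise $u(t,\cdot)$ is a closed immersed curve along which $\det(r(u),u_x)$ has a fixed sign. A shortest nontrivial parameter interval whose endpoints have the same image gives a Jordan curve with at most one corner. The field $r$ crosses this curve toward the same side everywhere. The enclosed closed region lies in $\cO$ by convexity, and it is invariant under the forward or the backward flow of $r$. By the Poincar\'e--Bendixson theorem it contains a zero of $r$, which is a contradiction.

Put $f=\partial_xG(u)$ and $g=\partial_tG(u)$, and denote averages in $x$ by a bar. For $\varphi\in C_c^\infty(Q^\circ)$, the function $\psi=\int_0^x(\varphi-\bar\varphi)$ also lies in $C_c^\infty(Q^\circ)$, and
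\[
\int_Q(g-\bar g)\varphi=\int_Qg\,\psi_x=\int_Qf\,\psi_t .
\]
By \eqref{eq:weak}, both $f$ and $g-\bar g$ satisfy the hypothesis of Lemma \ref{lem:div} with $\Delta=1$, $s=2$ and $\varepsilon\lesssim\delta$. So both are uniformly $O(\delta_1)$, where $\delta_1=\delta^{m/(m+4)}$. At $x(t)$ we have $u_t=-\lambda_1u_x$, and hence $g=-\lambda_1f$. It follows that $\bar g$, and then $g$, is uniformly $O(\delta_1)$.

Now let $\Delta=\det(u_t,u_x)=-\det(A(u)u_x,u_x)$. By \eqref{eq:H} this is a nonzero quadratic polynomial in $u_x$ at each state. By Lemma \ref{lem:gen}, it has order at most $4$ for an open dense set of initial conditions. The matrix identity $DG(u)\,(u_t,u_x)=(g,f)$ gives $|\Delta\,DG(u)|\lesssim\delta_1$. Lemma \ref{lem:div} with $s=0$ yields $|DG(u)|\lesssim\delta_1^{m/(m+6)}$. Since $(m+4)(m+6)\le m(m+34)$ and $\delta$ is bounded, \eqref{eq:main} holds with $N=34$.\qed

\subsection{Theorem \ref{thm:neg}}\label{app:3}

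Both parts use the following fact. If $k>d$, then for every $(z,v)$ there are $y_1,\dots,y_d$ such that
\begin{equation}\label{eq:indep}
q-\sum_iA_iy_i,\ y_1,\ \dots,\ y_d\quad\text{are linearly independent.}
\end{equation}
Indeed, by \eqref{eq:H} we may assume that $A_1$ is not a multiple of the identity. Choose $y_1$ so that $y_1$ and $A_1y_1$ are independent, and extend this pair by $y_2,\dots,y_d$ to an independent family. Replacing $y_1$ by a large multiple of itself gives \eqref{eq:indep}.

\paragraph{Part (a).}
By \eqref{eq:indep}, Lemma \ref{lem:gen} applies to $\Delta=\det(Du^{\top}Du)$. Let $u_0$ lie in the resulting open dense set. Each interior zero of $\Delta$ lies on one of finitely many smooth hypersurfaces $\{\partial^\beta\Delta=0,\ D\partial^\beta\Delta\ne0\}$. Hence $Z=\{\Delta=0\}\cup\partial Q$ is a compact null set. Since $u$ is Lipschitz, $u(Z)$ has zero $(d+1)$-dimensional Hausdorff measure. On the other hand, $u$ is an immersion on $Q\setminus Z$, so this measure is positive on $u(Q)$. Pick $v_1\in u(Q)\setminus u(Z)$.

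The preimage of $v_1$ is compact and discrete, so it is finite. Near each of its points $u$ is an embedding, and the rest of $Q$ is mapped away from $v_1$. Thus, in a small open ball around $v_1$, the set $u(Q)$ is a finite union of relatively closed submanifolds of dimension $d+1$. Pass to a minimal subfamily with the same union. One of its members contains a point $v_0$ that lies on no other member. Near $v_0$, the set $u(Q)$ is then a single submanifold of dimension $d+1<k$.

It follows that there is a scalar function $\psi\in C_c^\infty(\cO)$ with $\psi=0$ on $u(Q)$ and $\nabla_v\psi(v_0)\ne0$. Define
\[
G_1=S^{-1}\nabla_v(\psi^2/2),\qquad G_2=\dots=G_d=0 .
\]
Then $G(u)=0$ on $Q$, while $DG_1(v_0)=S^{-1}\nabla_v\psi\,\nabla_v\psi^{\top}\ne0$. If $S=D^2\eta$, differentiating $D^2\eta\,G_1=\nabla_v(\psi^2/2)$ gives
\[
D^2\eta\,DG_1=D^2(\psi^2/2)-D^3\eta[G_1,\cdot,\cdot],
\]
which is symmetric.

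\paragraph{Part (b).}
Fix $x_0\in\Td$. We first show that the initial conditions with the following two properties are dense: $Du(0,x_0)$ is invertible, and the value $u_0(x_0)$ is taken only at $x_0$.

By \eqref{eq:indep}, $\det Du(0,x_0)$ is a nonzero polynomial in $\nabla u_0(x_0)$. So a small perturbation achieves the first property, which is open. There is then a ball $B_0$ around $x_0$ on which all maps $C^1$-close to $u_0$ are injective. Since $k>d$, the set $u_0(\Td)$ is null in $\R^k$. Choose an arbitrarily small $a$ with $u_0(x_0)+a\notin u_0(\Td)$, and add $\chi a$ to $u_0$, where $\chi\in C_c^\infty(B_0)$ is fixed and $\chi(x_0)=1$. This achieves the second property.

Let $u_0$ have both properties. By (F1) we can choose an open ball $B$ around $x_0$, and then $T_0$ and a neighborhood $\mathcal V\subset\cU_{T_0}$ of $u_0$, so that every solution starting in $\mathcal V$ satisfies the following.
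\begin{itemize}\itemsep0pt
\item On $[0,T_0]\times B$, the matrix $Du$ is so close to a fixed invertible matrix that it is invertible and $u$ is injective.
\item The compact sets $u([0,T_0]\times\{x_0\})$ and $u([0,T_0]\times(\Td\setminus B))$ are disjoint.
\end{itemize}
Let $T\le T_0$. A small open ball $U\subset Q^\circ$ around $(T/2,x_0)$ is mapped diffeomorphically onto an open subset of $\cO$, and no other point of $Q$ is mapped into $u(U)$. Take a nonzero $\psi\in C_c^\infty(U)$ and a nonzero $e\in\R^k$. Since $d\ge2$, we may set
\[
G_1=e\,(\partial_2\psi)\circ(u|_U)^{-1},\qquad G_2=-e\,(\partial_1\psi)\circ(u|_U)^{-1},\qquad G_i=0\quad(i>2),
\]
extended by zero outside $u(U)$. Then $\nabla\cdot G(u)=e\,(\partial_1\partial_2\psi-\partial_2\partial_1\psi)=0$ on $Q$. The flux $G$ is nonzero and has compact support in $u(U)$, so $DG\not\equiv0$ on $u(Q)$.\qed

\subsection{Theorem \ref{thm:grad}}\label{app:4}

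\paragraph{Part (a).}
It suffices to treat one component of $c$. The solution is smooth in $c$, by the device used in Lemma \ref{lem:gen} after adjoining the equation $\partial_tc=0$. Its derivative $w=\partial_cu$ satisfies $\mathcal Lw=q_c$ and $w(0)=0$, with $\mathcal L$ as in \eqref{eq:lin}. Moreover $d\xi/dc=\int_Q(\Phi_c+\Phi_u\cdot w)$. Multiply $\mathcal Lw=q_c$ by $\tilde\lambda$, integrate by parts, and use \eqref{eq:adj}. The result is
\begin{align*}
\tilde\xi'-\frac{d\xi}{dc}={}&\int_Q\Big[(\tilde\Phi_c-\Phi_c)+(\tilde\Phi_u-\Phi_u)\cdot w+\tilde\lambda\cdot\big(\tilde q_c-q_c+(\tilde q_u-q_u)w\big)\Big]\\
&+\sum_i\int_Q\partial_i\tilde\lambda\cdot\big(D\tilde F_i(\tilde u)-D\tilde F_i(u)+DG_i(u)\big)w .
\end{align*}
The term containing $DG_i(u)$ is bounded by Theorem \ref{thm:sys}. Every other difference is $O(|\tilde u-u|)$ and contributes at most $C(1+\|\tilde\lambda\|_{W^{1,\infty}})\delta$. Since $\delta$ is bounded, the estimate follows.

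\paragraph{Part (b).}
The twin system is symmetrizable and has the solution $u$. Its linearization is $\tilde{\mathcal L}w=\mathcal Lw+\epsilon\,\partial_1(DG_1(u)w)$. Choose a smooth $w$, supported in a small ball in $Q^\circ$, with $DG_1(u)w\not\equiv0$. Then $\tilde{\mathcal L}w\ne\mathcal Lw$. Take the controlled source $q+c\,\mathcal Lw$, with training value $c=0$. The derivative of the gray-box solution with respect to $c$ is $w$. The derivative of the twin solution is the function $\tilde w$ with $\tilde{\mathcal L}\tilde w=\mathcal Lw$ and $\tilde w(0)=0$, so $\tilde w\ne w$. For the objective with $\Phi(z,v)=v\cdot(w-\tilde w)(z)$, the two gradients differ by $\|w-\tilde w\|_{L^2(Q)}^2>0$.\qed

\end{document}
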